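# Collaborative Learning from Quantized Models Alone: Odd Cycles Decide the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized learning when a node reveals nothing but an unbiased, noisy copy of its current model, as in the QuanTimed-DSGD method of Reisizadeh et al. The known rates in this setting are $t^{-1/2}$ for strongly convex losses and $T^{-1/3}$ for non-convex losses. We ask whether this way of communicating forces these rates, and find that the answer depends on the parity of the network. On a bipartite graph, no linear method improves either exponent, whatever its memory and step-sizes. On every other connected graph, a linear method, Broker-DSGD, attains the optimal rates $t^{-1}$ and $T^{-1/2}$. A nonlinear method attains the optimal rates on all connected graphs, even with independent noise on every link. The non-convex exponents are exact when no bound on data heterogeneity is assumed. Under such a bound, we also give a linear method with rate $T^{-2/5}$ on every connected graph.

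## 1 Introduction

In collaborative learning, the nodes of a network minimize an average of local losses by talking to their neighbors. Often a node sees only an imprecise copy of each neighbor's model. The model may have been rounded to save bandwidth, sent over a noisy channel, or measured by a sensor, as when robots observe one another's positions. The error in such a copy does not shrink as training proceeds.

The QuanTimed-DSGD method of Reisizadeh, Taheri, Mokhtari, Hassani and Pedarsani [1] converges exactly in spite of these errors. Its update is

$$x_{i,t+1}=(1-\epsilon+\epsilon w_{ii})\,x_{i,t}+\epsilon\sum_{j\in\mathcal N_i}w_{ij}\,Q(x_{j,t})-\alpha\epsilon\, g_{i,t},\tag{1}$$

where $Q$ is an unbiased quantizer and $g_{i,t}$ is a stochastic gradient computed under a deadline. The only message is the quantized model, and a node never uses the outcome of its own quantization. The error exponents proved in [1] are nearly $1/2$ for strongly convex losses and $1/3$ for non-convex losses. Centralized SGD has exponents $1$ and $1/2$.

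We ask whether this loss belongs to the update (1) or to the information that it uses. *How fast can the models converge if noisy models are all that the nodes ever see of each other?* The table gives the answer. A linear method may combine all its past gradients and received messages with arbitrary time-varying weights.

| | Linear methods, bipartite graph | Linear methods, non-bipartite graph | All methods, any graph |
|---|---|---|---|
| Strongly convex | $\Theta(t^{-1/2})$ | $\Theta(t^{-1})$ | $\Theta(t^{-1})$ |
| Non-convex | $\Theta(T^{-1/3})$ | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |

Thus linear methods have better exponents on a ring of 51 nodes than on a ring of 50. The upper bound $t^{-1/2}$ is from [3], and the lower bound $T^{-1/2}$ follows from [20]. The other bounds are proved here.

The second row assumes no bound on the differences between local gradients. The analysis in [1] does use such a bound. Under a uniform bound of this kind, we show that linear methods reach $T^{-2/5}$ on every connected graph. We do not know whether $2/5$ is optimal on bipartite graphs.

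Two ideas explain the role of parity. First, two nodes with a common neighbor hear the same quantization error from it. That neighbor can therefore order a transfer between them whose error cancels in the network average. Such transfers connect all nodes exactly when the graph has an odd cycle. Second, on a bipartite graph, a small perturbation of the messages makes the two sides act as if they were solving two different problems. A linear method that solves both problems accurately must then be very sensitive to noise.

**Related Work.** Update (1) originates in [2]. With diminishing step-sizes it has error $O(t^{-1/2})$ at every round for strongly convex losses [3], and exponent nearly $1/3$ for non-convex losses [4]. Michelusi [5] analyzes the budget of decentralized gradient descent under communication noise. For noisy links, the primal-dual method of [6] also has rate $T^{-1/3}$. To our knowledge, no better exponents were known under the information used by (1), and no lower bound covered linear methods with memory.

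Faster rates are known when that information is enlarged. Nodes may send differences or residues in place of models [7–9], or control their transmit power [10]. They may also use their own quantized values, which preserves the network average [11]. Sarkar et al. [12] obtain an $O(1/t)$ rate for a quantized primal-dual method, so that exponent is not new in itself. Our lower bound shows that a linear method with such a guarantee on all graphs must leave the setting studied here.

Our algorithms build on proportional-integral dynamics [13] and on the average preservation of [11]. The lower bound adapts the cut-and-paste principle of communication complexity [14]. It resembles regret bounds for pricing, where near-optimal actions carry little information [15]. Nonlinear signaling through actions goes back to Witsenhausen [16]. Our checksum code is an integer version of tree codes and anytime codes [17, 18], with a random Toeplitz construction as in [19].

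## 2 Problem Setup

Let $G$ be a connected undirected graph on $n\ge2$ nodes, with neighborhoods $\mathcal N_i$. Node $i$ has an objective $f_i:\mathbb R^p\to\mathbb R$. The goal is to minimize $f=\frac1n\sum_i f_i$, whose infimum is $f^*$.

**Model-Only Methods.** All nodes start at $x_{i,0}=0$. In round $t$, node $i$ obtains a stochastic gradient $g_{i,t}$ of $f_i$ at $x_{i,t}$, and the messages $z_{j,t}=Q(x_{j,t})$ for $j\in\mathcal N_i$. Its next model may be any function of what it has obtained so far. The method is *linear* if

$$x_{i,t}=\sum_{s<t}\Big(A_{i,t,s}\,g_{i,s}+\sum_{j\in\mathcal N_i}A_{i,t,j,s}\,z_{j,s}\Big).\tag{2}$$

The scalar coefficients may depend on $G$, on the horizon and on the constants in our assumptions. They may not depend otherwise on the objectives, or on $p$. Update (1) is linear, as are its variants with momentum, message averaging or locally stored dual variables.

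By default, as in [1], all neighbors of $j$ receive the same $z_{j,t}$. We also consider *private noise*, where each directed link has its own independent copy. We allow loops: $i\in\mathcal N_i$ means that node $i$ reads its own message. A graph with a loop is non-bipartite.

**Measures of Error.** Let $\bar x_t$ be the average model, and let $x^*$ be the minimizer in the strongly convex case. Define

$$\mathcal E_t=\frac1n\sum_i\mathbb E\|x_{i,t}-x^*\|^2,\qquad 
\mathcal S_t=\mathbb E\|\nabla f(\bar x_t)\|^2+\frac{K^2}{n}\sum_i\mathbb E\|x_{i,t}-\bar x_t\|^2,$$

where $K$ is the smoothness constant. We bound $\mathcal E_t$ at every round, as in [3], and the average $\bar{\mathcal S}_T=\frac1T\sum_{t<T}\mathcal S_t$, as in [1]. Every transmitted model is thus scored. If only the last one were scored, nodes could drown the noise by holding enormous models in earlier rounds.

## 3 Proposed Methods

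Both methods use a connected auxiliary graph $H$ on the same nodes. Let $B$ be its signed edge-node incidence matrix, scaled to have operator norm one. Let $\rho$ be the smallest nonzero eigenvalue of $B^\top B$.

Each node has a base model $y_i$. Each edge $e$ of $H$ has a disagreement estimate $u_e$ and a dual variable $\nu_e$. All start at zero. We stack these vectors as rows of matrices and use the Frobenius norm. Rounds are grouped into frames of length $\tau$, and frame $k$ has step-size $\epsilon_k$.

**Brokered Transfers.** Suppose $G$ is not bipartite. Choose $H$ so that the two ends of each edge $e$ have a common neighbor $j(e)$ in $G$, called its *broker*. For example, take the union over $j$ of a path through $\mathcal N_j$. This graph is connected because any two nodes of $G$ are joined by a walk of even length.

Give each edge a slot in $\{1,\dots,\tau-1\}$, with distinct slots for edges that share a broker. In the example, $\tau=\max_j|\mathcal N_j|$ suffices.

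> **Algorithm 1: Broker-DSGD, frame $k$**
>
> 1. In slot 0, node $i$ holds the model $y_i$. It obtains $g_i$, and its neighbors receive $z_i=Q(y_i)$.
> 2. In the slot of $e$, the broker $j=j(e)$ holds the model $y_j+u_e$. Both ends of $e$ compute $\tilde u_e=Q(y_j+u_e)-z_j$. A node with nothing to broker holds its base model.
> 3. Update simultaneously:
> $$u^+=u+\epsilon_k(Bz-u),\qquad \nu^+=\nu+\epsilon_k\tilde u,\qquad y^+=y-\epsilon_k\big(B^\top(\nu+2\tilde u)+\alpha g\big).$$

The broker maintains $u_e$, since it hears both ends of $e$. The two ends maintain identical copies of $\nu_e$. The method is linear. Since $B\mathbf 1=0$, the average obeys $\bar y^+=\bar y-\epsilon_k\alpha\bar g$, with no quantization term.

**Signaling Along a Tree.** Our second method, Tree-DSGD, works on any $G$ and tolerates private noise. Let $H$ be a rooted spanning tree of $G$, and let $\tau=2$. The child end of $e$ maintains $u_e$, $\nu_e$ and the *price* $q_e=\nu_e+2u_e$. The parent has only an estimate $\hat q_e$.

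Slot 0 is unchanged. The child updates $u_e$ as above, using its own base model in place of its own message, and sets $\nu_e^+=\nu_e+\epsilon_ku_e$. Node $i$ sets

$$y_i^+=y_i-\epsilon_k\Big(\sum_eB_{ei}q_e+\alpha g_i\Big),$$

with $\hat q_e$ in place of $q_e$ on the edges where it is the parent. In slot 1, the child $j$ holds the model $y_j+\psi_e$. By subtracting the child's two messages, the parent sees the *offset* $\psi_e$ plus noise.

Frames are grouped into blocks $I_1,I_2,\dots$. A block ends as soon as the sum of its step-sizes reaches a constant $\theta$. Let $q^{(l)}$ be the price at the start of block $l$, with $q^{(0)}=0$. The offsets in block $l$ describe $q^{(l)}$, and the parent uses the resulting estimate throughout block $l+1$. In block 1 it uses $\hat q=0$.

**The Linear Code.** Fix $\beta\in[0,1]$. The offset throughout block $l$ is $q^{(l)}-(1-\beta)q^{(l-1)}$. At the end of the block, the parent multiplies $\hat q$ by $1-\beta$ and adds the average received offset. With this code, Tree-DSGD is linear.

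**The Checksum Code.** This code treats each coordinate of each price separately. Let $\delta_l=\sqrt{\epsilon^{(l)}/p}$, where $\epsilon^{(l)}$ is the first step-size of block $l$. The child picks an integer $m_l$ such that $\Lambda_l=\sum_{j\le l}\delta_jm_j$ is within $\delta_l$ of $q^{(l)}$. It also computes

$$\chi_l(m)=\sum_{j\le l}\vartheta_{l-j}\,m_j \bmod 1\ \in[0,1),$$

where $(\vartheta_j)$ is the fixed sequence of Lemma 2.

The block is cut into 14 groups of $\lfloor|I_l|/14\rfloor$ consecutive frames, and leftover frames have zero offset. The offset is $S\delta_lm_l$ in seven groups and $S\delta_l\chi_l(m)$ in the other seven, where $S$ is a constant. The parent averages within each group and divides by $S\delta_l$. It then takes the median of each set of seven values, obtaining $\tilde m_l$ and $\tilde\chi_l$. Finally, it finds $\hat m\in\mathbb Z^l$ minimizing

$$\prod_{j\le l}\big(1+|\hat m_j-\tilde m_j|\big)\,64^{\mathbf 1\{|\chi_j(\hat m)-\tilde\chi_j|_\circ>\eta\}},\qquad \eta=2^{-14},\tag{3}$$

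and sets $\hat q=\sum_{j\le l}\delta_j\hat m_j$. Here $|\cdot|_\circ$ is the distance to the nearest integer. We make no claim that this search is computationally efficient.

## 4 Convergence Analysis

We state the results for strongly convex losses first and for non-convex losses second. The proofs are in Section 5.

**Assumption 1.** Given the past, the quantization errors of a round are independent, have mean zero, and have second moment at most $\sigma^2$. For the checksum code only, each coordinate has second moment at most $\sigma^2/p$.

The last condition holds for coordinatewise stochastic rounding. It can always be arranged by enlarging $\sigma$.

**Assumption 2.** Given the past, the errors $g_{i,t}-\nabla f_i(x_{i,t})$ are independent, have mean zero, and have second moment at most $\gamma^2$.

This covers the deadline gradients of [1] if samples are drawn with replacement, speeds are independent of samples, and at least one sample is always completed.

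**Assumption 3.** Each $f_i$ is $K$-smooth, and $f(0)-f^*+\frac1{Kn}\sum_i\|\nabla f_i(0)\|^2\le\Delta$.

Below, $c$ is a sufficiently small absolute constant and $C$ denotes absolute constants. The symbols $C'$ and $O(\cdot)$ allow dependence on $G$ and on the constants in the assumptions, but not on time or on $p$. Put

$$\Gamma=\frac{K\gamma^2}{n}+\frac{K^2}{\rho}\Big(\frac{\tau\sigma^2}{\alpha}+\alpha\gamma^2\Big).$$

### 4.1 Strongly Convex Setting

**Assumption 4.** Each $f_i$ is $\mu$-strongly convex.

**Theorem 1 (Strongly Convex Losses).** *Let Assumptions 1–4 hold. Take $\alpha=c\rho/K$ and $\epsilon_k=2/(\alpha\mu(k+k_0))$.*

*(a) If $G$ is not bipartite, Broker-DSGD with $k_0=\lceil2/(c\alpha\mu)\rceil$ satisfies, for all $t\ge1$,*

$$\mathcal E_t\le C\Big(\frac{\tau\Gamma}{\mu^3\,t}+\frac{\tau^2k_0^2\Delta}{\mu\, t^2}\Big).$$

*(b) On every $G$, also with private noise, Tree-DSGD with the checksum code and suitable constants $\theta,S,k_0$ satisfies $\mathcal E_t=O(1/t)$.*

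**Theorem 2 (Limits for Strongly Convex Losses).** *Let $p=1$ and $f_i(x)=\frac12(x-a_i)^2$, with exact gradients.*

*(a) Let $G$ be bipartite, and let $Q$ be unbiased with variance exactly $\sigma^2$ at every input. There are three vectors $a$, depending only on $G$, such that for every linear method and every $T$, one of them gives*

$$\sum_{t<T}\mathcal E_t\ge\frac1{12}\min\Big\{T,\ \sigma\sqrt{T/n}\Big\}.$$

*(b) Let $G$ be arbitrary, and let $Q$ add $N(0,\sigma^2)$ noise. For every method and every $T$,*

$$\sup_{a\in[-1,1]^n}\ \sum_{t<T}\mathcal E_t\ge\frac{\sigma^2}{4}\ln\Big(1+\frac{4T}{5n^2\sigma^2}\Big).$$

Part (a) rules out $\mathcal E_t=o(t^{-1/2})$. This is sharp: by [3, Theorem 1], update (1) with suitable $\alpha_t\propto t^{-1/4}$ and $\epsilon_t\propto t^{-3/4}$ has $\mathcal E_t=O(t^{-1/2})$ for smooth, strongly convex $f_i$ and martingale-difference noise of bounded variance. Part (b) shows that the rate in Theorem 1 is optimal even without gradient noise.

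**Remark 1.** Gaussian noise has constant variance, and so does rounding with triangular dither. Plain stochastic rounding does not, since it is exact at grid points. The lower bounds therefore limit what can be guaranteed under Assumption 1. They do not apply to a method designed for one particular undithered grid.

### 4.2 Non-convex Setting

**Theorem 3 (Non-convex Losses).** *Let Assumptions 1–3 hold. Run $N$ frames with a constant step-size $\epsilon$, and let $T=N\tau$.*

*(a) If $G$ is not bipartite, Broker-DSGD with $\alpha\le c\rho/K$ and $\epsilon=\min\{c,\alpha^{-1}\sqrt{\Delta/(\Gamma N)}\}$ satisfies*

$$\bar{\mathcal S}_T\le C\Big(\sqrt{\frac{\tau\Gamma\Delta}{T}}+\frac{\tau\Delta}{\alpha T}\Big).$$

*(b) On every $G$, also with private noise, Tree-DSGD with $\alpha=c\rho/K$ and suitable constants $\theta,S$ has the following rates for large $T$.*

- *The checksum code with $\epsilon=N^{-1/2}$ gives $\bar{\mathcal S}_T=O(T^{-1/2})$.*
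- *The linear code with $\beta=0$ and $\epsilon=N^{-2/3}$ gives $\bar{\mathcal S}_T=O(T^{-1/3})$.*
- *If also $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere, the linear code with $\beta=N^{-1/5}$ and $\epsilon=N^{-3/5}$ gives $\bar{\mathcal S}_T=O(T^{-2/5})$.*

**Theorem 4 (Limits for Non-convex Losses).** *Let $G$ be bipartite, with $\kappa n$ nodes on its smaller side. Let $Q$ be unbiased with variance exactly $\sigma^2$ at every input, and let gradients be exact. For every linear method and every $T$,*

$$\sup\ \bar{\mathcal S}_T\ \ge\ \min\Big\{\frac{\kappa^2}{16},\ \Big(\frac{\kappa^4\sigma^2}{128\,nT}\Big)^{1/3}\Big\}.$$

*The supremum is over quadratic objectives with $p\le3$ that satisfy Assumption 3 with $K=3$ and $\Delta=1$.*

**Remark 2.** No method beats $T^{-1/2}$ uniformly in $p$ when $\gamma>0$. Arjevani et al. [20] show that, for small $b$ and large dimension, every randomized algorithm needs $\Omega(K\Delta_0\gamma^2b^{-4})$ stochastic gradients to reach $\mathbb E\|\nabla f\|\le b$ on some $K$-smooth $f$ with $f(0)-f^*\le\Delta_0$. Take all $f_i=f$, so that $\Delta=3\Delta_0$ is admissible. The network uses $nT$ gradients and can output $\bar x_t$ at a uniformly random $t<T$. Hence its worst-case $\bar{\mathcal S}_T$ is $\Omega(\gamma\sqrt{K\Delta/(nT)})$.

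**Remark 3.** With private noise, Theorems 2 and 4 hold on *every* graph, with $\sigma^2$ replaced by $\sigma^2/\max_j|\mathcal N_j|$. Any nontrivial partition of the nodes can then play the role of the two sides. For independent noisy links, nonlinearity is thus both necessary and sufficient for the optimal exponents.

## References

1. A. Reisizadeh, H. Taheri, A. Mokhtari, H. Hassani, R. Pedarsani. Robust and communication-efficient collaborative learning. NeurIPS, 2019.
2. A. Reisizadeh, A. Mokhtari, H. Hassani, R. Pedarsani. An exact quantized decentralized gradient descent algorithm. arXiv:1806.11536.
3. H. Reisizadeh, B. Touri, S. Mohajer. Distributed optimization over time-varying graphs with imperfect sharing of information. arXiv:2106.08469.
4. H. Reisizadeh, B. Touri, S. Mohajer. DIMIX: Diminishing mixing for sloppy agents. arXiv:2204.10974.
5. N. Michelusi. Decentralized gradient descent: Bottleneck regimes and budget complexity. arXiv:2607.12172.
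6. H. Liu, C.-Y. Yau, H.-T. Wai. Decentralized stochastic optimization over unreliable networks via two-timescales updates. arXiv:2502.08964.
7. H. Tang, S. Gan, C. Zhang, T. Zhang, J. Liu. Communication compression for decentralized training. arXiv:1803.06443.
8. A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. arXiv:1902.00340.
9. Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. arXiv:2002.11787.
10. R. Saha, S. Rini, M. Rao, A. Goldsmith. Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences. arXiv:2010.11292.
11. P. Frasca, R. Carli, F. Fagnani, S. Zampieri. Average consensus on networks with quantized communication. Int. J. Robust Nonlinear Control, 2009.
12. S. Sarkar, A. Raghuvanshi, K. Chakrabarti, M. Baranwal. Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry. arXiv:2606.11339.
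13. J. Wang, N. Elia. Control approach to distributed optimization. Allerton, 2010.
14. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.
15. N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. Operations Research, 2014.
16. H. Witsenhausen. A counterexample in stochastic optimum control. SIAM J. Control, 1968.
17. L. Schulman. Coding for interactive communication. IEEE Trans. Inf. Theory, 1996.
18. A. Sahai, S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. IEEE Trans. Inf. Theory, 2006.
19. R. T. Sukhavasi, B. Hassibi. Linear time-invariant anytime codes for control over noisy channels. IEEE Trans. Autom. Control, 2016.
20. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Programming, 2023.

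## 5 Supplementary Material

### 5.1 Bounding the Progress in One Frame

Let $\nabla F(y)$ have rows $\nabla f_i(y_i)$. Let $\mathbb E_k$ denote expectation given the history before frame $k$, and write $\epsilon=\epsilon_k$. Both algorithms have the form

$$\begin{aligned}
u^+&=u+\epsilon(By-u+w_u),\qquad \nu^+=\nu+\epsilon(u+w_\nu),\\
y^+&=y-\epsilon\big(B^\top(\nu+2u+2w_\nu)+\alpha(\nabla F(y)+w_g)+\omega\big).
\end{aligned}\tag{4}$$

The noises have conditional mean zero, with $\mathbb E_k\|w_u\|^2\le n\sigma^2$ and $\mathbb E_k\|w_\nu\|^2\le2n\tau\sigma^2$. The rows of $w_g$ obey Assumption 2.

In Broker-DSGD, $\omega=0$. In Tree-DSGD, $w_\nu=0$ and $\omega_i=\sum_eB_{ei}(\hat q_e-q_e)$, summed over the edges whose parent is $i$. This mismatch is determined before the frame. The columns of $B$ have norm at most one, so Cauchy–Schwarz gives $\|\omega\|\le\|\hat q-q\|$.

For the analysis only, define a smoothed average by $r_0=0$ and $r^+=r+\epsilon(\bar y-r)$, and put $R=\nabla F(\mathbf 1r)$. Let $\Pi$ be the orthogonal projection onto the range of $B$, and set

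$$d=y-\mathbf 1\bar y,\qquad h=\mathbf 1(\bar y-r),\qquad \pi=\Pi(\nu+u)+\alpha(B^\top)^\dagger R,\qquad \xi=(d,\pi,u).$$

The quadratic form

$$V(\xi)=\|\xi\|^2-\tfrac12\langle Bd,u\rangle+\tfrac14\langle Bd,\pi\rangle$$

lies between $\frac12\|\xi\|^2$ and $\frac32\|\xi\|^2$. Define

$$\Phi=f(\bar y)-f^*+\frac{64\alpha K^2}{\rho n}V(\xi)+\frac Kn\|h\|^2,\qquad \Psi=\frac12\|\nabla f(\bar y)\|^2+\frac{K^2}{n}\|\xi\|^2.$$

**Lemma 1.** *If $\alpha K\le c\rho$ and $\epsilon\le c$, then $\Phi_0\le\Delta$ and*

$$\mathbb E_k\Phi^+\le\Phi-\epsilon\alpha\Psi+C\epsilon^2\alpha^2\Gamma+\frac{C\epsilon}{\alpha n}\|\omega\|^2.\tag{5}$$

*Under Assumption 4, (5) also holds with $\mu\Phi$ in place of $\Psi$.*

*Proof.* Initially $h=0$ and $V\le\alpha^2\|\nabla F(0)\|^2/\rho$, which gives $\Phi_0\le\Delta$.

Let $J=\mathbf 1\mathbf 1^\top/n$. Since $B^\top\pi=B^\top(\nu+u)+\alpha(I-J)R$, recursion (4) becomes

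$$\xi^+=\xi+\epsilon(\mathcal A\xi+\varphi+w),\qquad \mathcal A\xi=(-B^\top\pi-B^\top u,\ Bd,\ Bd-u).$$

Here $\mathbb E_kw=0$, $\mathbb E_k\|w\|^2\le Cn(\tau\sigma^2+\alpha^2\gamma^2)$, and

$$\varphi=\Big(-(I-J)\big[\alpha(\nabla F(y)-R)+\omega\big],\ \ \tfrac\alpha\epsilon(B^\top)^\dagger(R^+-R),\ \ 0\Big).$$

The term $\varphi$ is determined before the frame. Smoothness gives $\|\nabla F(y)-R\|\le K(\|d\|+\|h\|)$ and $\|R^+-R\|\le\epsilon K\|h\|$. Therefore

$$\|\varphi\|\le\alpha K\|\xi\|+2\alpha K\rho^{-1/2}\|h\|+\|\omega\|.\tag{6}$$

Put $D=\|u\|^2+\|Bd\|^2+\|B^\top\pi\|^2$. Then $\|\mathcal A\xi\|^2\le4D$. Also $D\ge\rho\|\xi\|^2$, because $Jd=0$ and $\Pi\pi=\pi$. The derivative of $V$ at $\xi$ in the direction $\mathcal A\xi$ equals

$$-2\|u\|^2+\tfrac12\|B^\top u\|^2-\tfrac14\|Bd\|^2-\tfrac14\|B^\top\pi\|^2+\tfrac14\langle B^\top\pi,B^\top u\rangle+\tfrac12\langle Bd,u\rangle.$$

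The last two terms sum to at most $\frac18\|B^\top\pi\|^2+\frac18\|Bd\|^2+\frac58\|u\|^2$. The derivative is thus at most $-D/8$, and

$$\mathbb E_kV^+\le V-\tfrac\epsilon8D+3\epsilon\|\xi\|\|\varphi\|+3\epsilon^2\big(4D+\|\varphi\|^2\big)+\tfrac32\epsilon^2\,\mathbb E_k\|w\|^2.$$

Use $3\|\xi\|\|\varphi\|\le\frac\rho{64}\|\xi\|^2+\frac{144}\rho\|\varphi\|^2$ and (6). For small $c$, and with $C$ independent of $c$, we get

$$\mathbb E_kV^+\le V-\frac{\epsilon\rho}{32}\|\xi\|^2+\frac{C\epsilon\alpha^2K^2}{\rho^2}\|h\|^2+\frac{C\epsilon}\rho\|\omega\|^2+C\epsilon^2n(\tau\sigma^2+\alpha^2\gamma^2).\tag{7}$$

Next let $v=\frac1n\sum_i(\nabla f_i(y_i)+\omega_i/\alpha)$. Then $\bar y^+=\bar y-\epsilon\alpha(v+\bar w_g)$ and $h^+=(1-\epsilon)h-\epsilon\alpha\mathbf 1(v+\bar w_g)$, where $\mathbb E_k\|\bar w_g\|^2\le\gamma^2/n$. Convexity of the squared norm gives

$$\mathbb E_k\|h^+\|^2\le(1-\epsilon)\|h\|^2+\epsilon n\alpha^2\|v\|^2+\epsilon^2\alpha^2\gamma^2.\tag{8}$$

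We have $\|v-\nabla f(\bar y)\|^2\le\frac2n(K^2\|d\|^2+\|\omega\|^2/\alpha^2)$. Smoothness of $f$, the polarization identity and $\epsilon\alpha K\le\frac12$ then give

$$\mathbb E_kf(\bar y^+)\le f(\bar y)-\frac{\epsilon\alpha}2\|\nabla f(\bar y)\|^2-\frac{\epsilon\alpha}4\|v\|^2+\frac{\epsilon\alpha K^2}n\|\xi\|^2+\frac{\epsilon\|\omega\|^2}{\alpha n}+\frac{K\epsilon^2\alpha^2\gamma^2}{2n}.\tag{9}$$

Add (7)–(9) with the weights in $\Phi$. The coefficient of $\|v\|^2$ is nonpositive, and that of $\|\xi\|^2$ is $-\epsilon\alpha K^2/n$. The coefficient of $\|h\|^2$ in the increment is at most $-\frac{\epsilon K}n(1-64Cc^3)\le-\frac{\epsilon K}{2n}$. This proves (5), with the additional term $-\frac{\epsilon K}{2n}\|h\|^2$ on the right.

Under Assumption 4, $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$ and $\alpha\mu\le\rho/96$. Hence $\alpha\Psi+\frac K{2n}\|h\|^2\ge\alpha\mu\Phi$, which proves the last claim. ∎

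In any round $t$ of frame $k$, the models differ from $y$ by offsets of total norm at most $\|\psi_k\|$. For Broker-DSGD we take $\psi=u$. Strong convexity and smoothness give, respectively,

$$\mathcal E_t\le\frac4\mu\mathbb E[f(\bar y_k)-f^*]+\frac4n\mathbb E\big[\|d_k\|^2+\|\psi_k\|^2\big],\tag{10}$$

$$\mathcal S_t\le2\,\mathbb E\|\nabla f(\bar y_k)\|^2+\frac{4K^2}n\mathbb E\big[\|d_k\|^2+\|\psi_k\|^2\big].\tag{11}$$

### 5.2 Bounding the Price Mismatch

Consider Tree-DSGD with $\theta\le c$ and $\epsilon_0\le\theta/14$. The second condition holds for large $k_0$ in Theorem 1 and for large $T$ in Theorem 3. Each block has at least $\theta/\epsilon^{(l)}\ge14$ frames, and its step-sizes sum to at most $2\theta$. Since $\epsilon_k/\epsilon_{k+1}\le e^{\epsilon_k}$, the step-sizes in two consecutive blocks differ by a factor of at most 2.

For $k\in I_l$, with $I_0=\emptyset$, put

$$P_k=\sum_{j\in I_{l-1}\cup I_l,\ j<k}\epsilon_j\,\mathbb E\|\xi_j\|^2.$$

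The price obeys $q^+-q=\epsilon(2Bd-u+2w_u)$, and $\|2Bd-u\|^2\le5\|\xi\|^2$. Apply Cauchy–Schwarz to the drift and orthogonality to the noise. For frames $j\le k$ in $I_{l-1}\cup I_l$, this gives

$$\mathbb E\|q_k-q_j\|^2\le40\,\theta P_k+C'\epsilon_k.\tag{12}$$

Say that a code has *distortion* $\lambda_k\ge\epsilon_k$ if, for all $l$ and $k\in I_l$,

$$\mathbb E\|\hat q_k-q^{(l-1)}\|^2\le C'\lambda_k,\qquad \mathbb E\|\psi_k\|^2\le C'\big(P_k+\mathbb E\|\xi_k\|^2+\lambda_k\big).\tag{13}$$

For such a code, (12) yields

$$\mathbb E\|\omega_k\|^2\le80\,\theta P_k+C'\lambda_k.\tag{14}$$

We first construct the checksums and then bound the distortion of both codes.

**Lemma 2.** *There are $\vartheta_0,\vartheta_1,\ldots\in[0,1)$ such that, for every $L\ge1$ and every $v\in\mathbb Z^L$ with $v_1\ne0$,*

$$W(v):=\prod_{j\le L}(1+|v_j|)\,64^{\mathbf 1\{|\chi_j(v)|_\circ>2\eta\}}\ \ge\ 16^L.$$

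*Proof.* Choose the $\vartheta_j$ independently and uniformly. Modulo one, $\chi_j(v)$ is $\vartheta_{j-1}v_1$ plus a function of $\vartheta_0,\dots,\vartheta_{j-2}$. So the $\chi_j(v)$ are independent and uniform. Since $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<3$ and $4\eta+64^{-2}=2^{-11}$, we get $\sum_v\mathbb E\,W(v)^{-2}\le(3\cdot2^{-11})^L$. By Markov's inequality, the claim fails with probability at most $\sum_{L\ge1}(3/8)^L<1$. ∎

**Lemma 3.** *For a large enough constant $S$, the checksum code has distortion $\epsilon_k$.*

*Proof.* Fix an edge and a coordinate. Each group in block $j$ has at least $\theta/(28p\delta_j^2)$ frames. Given the history before the group, its rescaled average has mean squared error at most $\upsilon=56\sigma^2/(S^2\theta)$.

A median of seven values errs by more than $x$ only if four of the values do. Apply Chebyshev's inequality to these four groups in turn. Given the history before block $j$, each of the errors $a_j=\tilde m_j-m_j$ and $b_j=\tilde\chi_j-\chi_j(m)$ exceeds $x$ in absolute value with probability at most $35(\upsilon/x^2)^4$. Their seventh moments therefore tend to zero uniformly as $\upsilon\to0$. By Hölder's inequality, for large $S$ the variable

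$$\varrho_j=(1+|a_j|)\,64^{\mathbf 1\{|b_j|>\eta\}}$$

has conditional sixth moment at most 2. Hence $\Xi_L=\prod_{j=l-L+1}^l\varrho_j$ satisfies $\mathbb E\,\Xi_L^6\le2^L$.

Suppose the estimate $\hat m$ made after block $l$ first differs from $m$ at index $l-L+1$. Let $v$ consist of the last $L$ entries of $\hat m-m$. The earlier factors in (3) are the same for $\hat m$ and $m$. By minimality, the product of the last $L$ factors is at most $\Xi_L$ for both sequences. The triangle inequality and the additivity of the checksums modulo one give $W(v)\le\Xi_L^2$. Lemma 2 then gives $\Xi_L\ge4^L$. Since $\delta_j\le2\delta_{j+1}$,

$$\Big|\sum_{j\le l}\delta_j\hat m_j-\Lambda_l\Big|\le2^L\delta_l\,W(v)\le2^L\delta_l\,\Xi_L^2\le2^{-L}\delta_l\,\Xi_L^3.$$

The mean squared decoding error is thus at most $\delta_l^2\sum_{L\ge1}4^{-L}2^L=\delta_l^2$. Adding the rounding error and summing over edges and coordinates proves the first part of (13).

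Each coordinate of an offset in block $l$ is at most $S(|q^{(l)}-q^{(l-1)}|+3\delta_l)$ in absolute value. With (12), this proves the second part. ∎

**Lemma 4.** *Over $N$ frames with constant $\epsilon$, the linear code with $\beta=0$ has distortion $\epsilon+\epsilon^2N$. Under the heterogeneity bound of Theorem 3, the linear code with $\beta>0$ has distortion $\epsilon/\beta+\beta^2$.*

*Proof.* In each block, the estimation error is multiplied by $1-\beta$. It also gains a term with conditional mean zero and second moment at most $2n\sigma^2\epsilon/\theta$. At most $\epsilon N/\theta$ blocks are completed. The mean squared error is therefore at most $C'\epsilon^2N$, and at most $C'\epsilon/\beta$ when $\beta>0$.

The offset is $(q^{(l)}-q^{(l-1)})+\beta(q^{(l-1)}-q_k)+\beta q_k$. The first two terms are controlled by (12). On a tree $\Pi=I$, so $q=\pi+u-\alpha(B^\top)^\dagger R$. Since $(B^\top)^\dagger\mathbf 1=0$, the heterogeneity bound gives $\|q\|\le2\|\xi\|+\alpha\zeta\sqrt{n/\rho}$. This controls the third term. ∎

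### 5.3 Proof of Theorem 1

**(a)** Write $s=k+k_0$. Lemma 1 with $\omega=0$ gives

$$\mathbb E\Phi_{k+1}\le\Big(1-\frac2s\Big)\mathbb E\Phi_k+\frac{4C\Gamma}{\mu^2s^2}.$$

We have $(s-2)/s^3\le(s+1)^{-2}$ and $(s-1)/s^2\le(s+1)^{-1}$. By induction,

$$\mathbb E\Phi_k\le\frac{k_0^2\Delta}{s^2}+\frac{4C\Gamma}{\mu^2s}.$$

For a round $t$ in frame $k$, we have $s\ge t/\tau$. Finally, (10) and $\alpha=c\rho/K$ give $\mathcal E_t\le C\,\mathbb E\Phi_k/\mu$.

**(b)** We show by induction that $\mathbb E\Phi_k\le M\epsilon_k$ for a constant $M\ge\Delta/\epsilon_0$. Suppose this holds up to frame $k$. Since $\|\xi\|^2\le n\Phi/(32\alpha K^2)$, we have $P_k\le\theta nM\epsilon_k/(4\alpha K^2)$. Lemmas 1 and 3, with (14), give

$$\mathbb E\Phi_{k+1}\le M\epsilon_k-\alpha\mu M\epsilon_k^2+\Big(\frac{C\theta^2}{\alpha^2K^2}M+C'\Big)\epsilon_k^2,$$

where $C'$ does not depend on $M$. First choose $\theta$ so that $C\theta^2/(\alpha K)^2\le\alpha\mu/4$. Then fix $S$ and $k_0$, and take $M\ge4C'/(\alpha\mu)$. The right side is at most $M\epsilon_k(1-\alpha\mu\epsilon_k/2)\le M\epsilon_{k+1}$, which completes the induction.

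Now (13) gives $\mathbb E\|\psi_k\|^2=O(\epsilon_k)$, and (10) gives $\mathcal E_t=O(1/t)$. ∎

### 5.4 Proof of Theorem 2

We first prove a lemma that also serves for Theorem 4. Fix a linear method with exact gradients and a horizon $T$. Let $U$ and $U^c$ be the two sides of $G$. Arrays are indexed by nodes and by rounds $t<T$, and carry the Euclidean norm.

The *null instance* has $p=1$ and $f_i(x)=x^2/2$ for all $i$. Let $x^0$ be the array of models in its noisy run.

Call a scalar array $X$ *free on $U$* if it is one coordinate of a noiseless run on some instance and, for all $i\in U$ and all $t$, that coordinate of $g_{i,t}$ equals $X_{i,t}$.

**Lemma 5 (Cut and Paste).** *Let $X$ be free on $U$ and $Y$ be free on $U^c$. Let $Z$ equal $X$ on $U$ and $Y$ on $U^c$. If $Q$ is unbiased with variance $\sigma^2$ at every input, then*

$$\sigma\|Z\|\le\|X-Y\|\,\big(\mathbb E\|x^0\|^2\big)^{1/2}.$$

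*Proof.* On the null instance, the array of models is a linear function $\mathsf Mw$ of the array $w$ of message errors. The actual errors are uncorrelated with variance $\sigma^2$, so $\mathbb E\|x^0\|^2=\sigma^2\|\mathsf M\|_F^2$.

Now take the deterministic errors $w=Y-X$ on $U$ and $w=X-Y$ on $U^c$. We claim that $\mathsf Mw=Z$. Suppose the models agree with $Z$ before round $t$, and let $i\in U$. Its past gradients are $X_{i,s}$. Each of its neighbors $j$ lies in $U^c$, so the messages it has received are $Y_{j,s}+w_{j,s}=X_{j,s}$. These are exactly its inputs in the run that produced $X$. By (2), its next model is $X_{i,t}$. The case $i\in U^c$ is symmetric, and the claim follows by induction.

Hence $\|Z\|\le\|\mathsf M\|_F\|X-Y\|$. ∎

With private noise, let $U$ be any nontrivial set of nodes in any graph, and put these errors only on the links that cross the cut. The same proof applies, with $\|w\|^2\le\max_j|\mathcal N_j|\cdot\|X-Y\|^2$. This gives Remark 3 for linear methods.

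We will also use the following fact. On a quadratic instance, the expected run of a linear method equals its noiseless run. By Jensen's inequality, removing the noise cannot increase a convex quadratic measure of error.

**(a)** Take the three vectors

$$0,\qquad a=\frac n{|U^c|}\mathbf 1_{U^c},\qquad a'=\frac n{|U|}\mathbf 1_U.\tag{15}$$

The last two both have $x^*=1$. Their noiseless runs $X$ and $Y$ are free on $U$ and $U^c$ respectively. Let $\Sigma$ be the total of $\sum_{t<T}\mathcal E_t$ over the three instances. Then

$$\mathbb E\|x^0\|^2+\|X-1\|^2+\|Y-1\|^2\le n\Sigma.$$

So $\|Z\|\ge\sqrt{nT}-\sqrt{n\Sigma}$ and $\|X-Y\|\le\sqrt{2n\Sigma}$. Lemma 5 gives

$$\sigma\big(\sqrt{nT}-\sqrt{n\Sigma}\big)\le\sqrt2\,n\Sigma.$$

Thus either $\Sigma\ge T/4$ or $\Sigma\ge\sigma\sqrt{T/(8n)}$. One of the three instances contributes at least $\Sigma/3$.

**(b)** Draw the $a_i$ independently and uniformly from $[-1,1]$. Include this draw in the expectation defining $\mathcal E_t$, and put $\Sigma_t=\sum_{s<t}\mathcal E_s$.

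Fix $i$, and let $i'$ be the next index in cyclic order. Let $\Theta_i$ consist of all $a_j$ with $j\ne i$, the errors in those nodes' messages, and any internal randomness of the method. The model $x_{i',s}$ is a function of $\Theta_i$ and the earlier messages of node $i$. Subtract it from $z_{i,s}$, and use the chain rule and the Gaussian bound on entropy. This gives

$$\mathcal I_i:=I(a_i;z_{i,0},\dots,z_{i,t-1}\mid\Theta_i)\le\sum_{s<t}\frac12\ln\Big(1+\frac{\mathbb E(x_{i,s}-x_{i',s})^2}{\sigma^2}\Big).$$

Hence $\frac1n\sum_i\mathcal I_i\le2\Sigma_t/\sigma^2$. With private noise, this bound is multiplied by $\max_j|\mathcal N_j|$, which accounts for the rest of Remark 3.

The quantity $nx_{i',t}-\sum_{j\ne i}a_j$ estimates $a_i$ with error $n(x_{i',t}-x^*)$. The differential entropy of $a_i$ is $\ln2$. Another use of the Gaussian bound gives

$$n^2\,\mathbb E(x_{i',t}-x^*)^2\ge\frac{4}{2\pi e}e^{-2\mathcal I_i}\ge\frac15e^{-2\mathcal I_i}.$$

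By Jensen's inequality, $\mathcal E_t\ge e^{-4\Sigma_t/\sigma^2}/(5n^2)$. Therefore

$$e^{4\Sigma_{t+1}/\sigma^2}-e^{4\Sigma_t/\sigma^2}\ge\frac{4\mathcal E_t}{\sigma^2}\,e^{4\Sigma_t/\sigma^2}\ge\frac4{5n^2\sigma^2}.$$

Summing over $t<T$ proves the bound on average over $a$, and hence for the supremum. ∎

### 5.5 Proof of Theorem 3

**(a)** Sum (5) over the $N$ frames, with $\omega=0$:

$$\frac1N\sum_{k<N}\mathbb E\Psi_k\le\frac\Delta{\epsilon\alpha N}+C\epsilon\alpha\Gamma.$$

By (11), $\mathcal S_t\le4\,\mathbb E\Psi_k$ throughout frame $k$. Substituting the chosen $\epsilon$ proves the claim.

**(b)** Suppose the code has constant distortion $\lambda\ge\epsilon$. Each frame contributes to at most $4\theta/\epsilon$ of the sums $P_k$, so

$$\sum_{k<N}P_k\le4\theta\sum_{k<N}\mathbb E\|\xi_k\|^2\le\frac{4\theta n}{K^2}\sum_{k<N}\mathbb E\Psi_k.\tag{16}$$

These expectations are finite, by induction from (5) and (14). Summing (5) and using (14) and (16) gives

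$$\epsilon\alpha\Big(1-\frac{C\theta^2}{\alpha^2K^2}\Big)\sum_{k<N}\mathbb E\Psi_k\le\Delta+C'\epsilon\lambda N.$$

Choose $\theta$ so that the factor in parentheses is at least $1/2$. Then (11), (13) and (16) give

$$\bar{\mathcal S}_T\le C'\Big(\frac1{\epsilon N}+\lambda\Big).$$

By Lemmas 3 and 4, the three cases have $\lambda=\epsilon$, $\lambda=\epsilon+\epsilon^2N$ and $\lambda=\epsilon/\beta+\beta^2$. The stated choices of $\epsilon$ and $\beta$ give the exponents $1/2$, $1/3$ and $2/5$. ∎

### 5.6 Proof of Theorem 4

Suppose that $0<b\le\kappa/4$ and that $\bar{\mathcal S}_T\le b^2$ on every admissible instance. It suffices to show that $b^6\ge\kappa^4\sigma^2/(128nT)$.

The null instance is admissible, so $\mathbb E\|x^0\|^2\le nTb^2$.

For a second instance, put $\delta=4b/\kappa\le1$ and take $a,a'$ from (15). On $\mathbb R^3$ with coordinates $(\ell,X,Y)$, let

$$f_i=\tfrac12(\delta\ell-1)^2+\kappa^2\ell^2+\tfrac12X^2+\tfrac12Y^2-\kappa\ell\,(a_iX+a_i'Y).$$

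The average of these functions is

$$f=\tfrac12(\delta\ell-1)^2+\tfrac12(X-\kappa\ell)^2+\tfrac12(Y-\kappa\ell)^2.$$

At each node, one of $\kappa a_i$ and $\kappa a_i'$ is zero and the other is at most one. Since $\kappa\le\frac12$, each Hessian has norm at most $5/2$. Also $f(0)-f^*=\frac12$ and $\|\nabla f_i(0)\|\le1$. The instance is therefore admissible.

Let $X$ and $Y$ now denote the corresponding coordinate arrays of the noiseless run. They are free on $U$ and $U^c$ respectively. Let $\mathsf g_{i,t}$ be the norm of $\nabla f$ at the model of node $i$ in round $t$ of this run. Because $\nabla f$ is affine and $K$-Lipschitz, Jensen's inequality gives

$$\frac1n\sum_i\mathsf g_{i,t}^2\le\frac1n\sum_i\mathbb E\|\nabla f(x_{i,t})\|^2\le\mathcal S_t.$$

Hence $\|\mathsf g\|\le b\sqrt{nT}$. The identity $X-Y=\partial_Xf-\partial_Yf$ then yields

$$\|X-Y\|\le b\sqrt{2nT}.\tag{17}$$

Next, $\delta^2(\ell-1/\delta)=\partial_\ell f+\kappa(\partial_Xf+\partial_Yf)$, so $|\ell-1/\delta|\le2\mathsf g/\delta^2$ entrywise. Both $|X-\kappa\ell|$ and $|Y-\kappa\ell|$ are at most $\mathsf g$. It follows that every entry of $X$ and $Y$ is within $2\mathsf g/\delta^2$ of $\kappa/\delta$. The pasted array therefore satisfies

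$$\|Z\|\ge\sqrt{nT}\Big(\frac\kappa\delta-\frac{2b}{\delta^2}\Big)=\frac{\kappa^2\sqrt{nT}}{8b}.\tag{18}$$

Substituting (17), (18) and the bound on $\mathbb E\|x^0\|^2$ into Lemma 5 gives

$$\frac{\sigma\kappa^2\sqrt{nT}}{8b}\le\sqrt2\,nT\,b^2.$$

This rearranges to $b^6\ge\kappa^4\sigma^2/(128nT)$. ∎
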